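# Online Capital Investment without Convexity: Tight Bounds from the Order of Arrival

Claude

*Autonomous unpublished manuscript*

A manufacturer serves an unknown number of requests with machines that come on the market over time. Each machine has a positive capital cost and a positive production cost. Constant competitive ratios are known in the convex case, where a more efficient machine is never cheaper, while no deterministic algorithm has a constant ratio in general. We allow arbitrary capital costs and study the order of arrival instead. An input has *depth* at most $k$ if its machines can be divided among $k$ suppliers, none of which releases a machine with a higher production cost than one of its own earlier machines. For inputs of depth at most $k$, we prove that (1) the optimal deterministic ratio is exactly $4k$ for every $k\ge1$ (Theorems 3.1 and 3.5); (2) the optimal randomized ratio is exactly $e$ for $k=1$ (Theorems 4.4 and 5.2); (3) the optimal randomized ratio, with $k$ known in advance, is $\ln k+2\ln\ln k+1+o(1)$ as $k\to\infty$ (Theorems 4.5 and 5.2). The randomized results assume an oblivious adversary. The lower bounds hold even if every machine costs at least $\gamma$ times its production cost, for any $\gamma$.

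KEYWORDS: Capital Investment, Nonconvex Case, Online Algorithms, Randomized Algorithms, Competitive Ratio

## 1 Introduction

### 1.1 Background and Motivation

In the capital investment problem of Azar et al. [2], a machine is bought once for its capital cost and then produces each unit at its production cost. The buyer knows neither how long demand will last nor which machines will be offered later.

Azar et al. classified inputs by their prices. In the *convex* case, a lower production cost never comes with a lower capital cost, and they obtained the ratio $4+2\sqrt2$. In the *nonconvex* case, they showed that the deterministic ratio grows logarithmically with the ratio $C$ of the largest to the smallest capital cost. Itoh [8] proved that their analysis of the convex algorithm is tight. He also obtained the ratio $5+4/(\gamma-4)$, for $\gamma\ge6$, on convex inputs that are *$\gamma$-restricted*, meaning that every capital cost is at least $\gamma$ times the corresponding production cost.

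Exact ratios are known in two special cases. When all machines are available from the start, the deterministic ratio is 4, with the upper bound in [4, 7] and the lower bound in [10]. The randomized ratio is then $e$ [3, 9]. When machines arrive over time but have equal prices, the deterministic ratio is 2 [7, 12].

Itoh [8] pointed out that convexity is more plausible over a short period than over a long one, and that the nonconvex lower bound leaves little hope for the latter. Over a long period, however, a market has another kind of structure: a supplier's new models tend to improve on its old ones, whatever happens to their prices. We show that this structure alone gives constant ratios, and we determine how they depend on the number of suppliers.

### 1.2 Main Results

Call a supplier *progressive* if each of its machines has a production cost no higher than those of the machines it released at earlier times. The *depth* of an input is the least number of progressive suppliers that could have produced it. For inputs of depth at most $k$ and arbitrary positive costs, we show the following.

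1. The optimal deterministic ratio is $4k$ (Theorems 3.1 and 3.5). One algorithm attains it for all $k$, without knowing $k$ or the suppliers.
2. For $k=1$, the optimal randomized ratio against an oblivious adversary is $e$ (Theorems 4.4 and 5.2).
3. If $k$ is known, the optimal randomized ratio against an oblivious adversary is $\ln k+2\ln\ln k+1+o(1)$ (Theorems 4.5 and 5.2).

The lower bounds hold for $\gamma$-restricted inputs, for every $\gamma$. Depth one contains both special cases above, once useless machines of equal price are discarded. So if new machines always improve on old ones, not knowing the future machines and prices leaves the worst-case ratios at 4 and $e$, as for a catalogue known in advance. Bounded depth and convexity are incomparable assumptions, and we do not claim a new bound for convex inputs of unbounded depth.

We use several existing ideas. Doubling comes from [4, 7], and the lower bound for online bidding comes from [6]. Rapidly decreasing production costs were used to force purchases in [3, 10]. Multiplicative growth of fractional purchases is the standard device of online covering [1, 5]. Our nested lower bounds are modeled on Meyerson's parking permit problem [11], where $K$ known permit types give ratios $\Theta(K)$ and $\Theta(\log K)$. The added difficulty here is that even one supplier can use arbitrarily many price scales and reveal them online.

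## 2 Preliminaries

An input $\sigma$ consists of requests at times $1,\dots,n$ and finitely many machines $m_i=(t_i,c_i,p_i)$, numbered in order of arrival. Here $t_i$ is the integer arrival time, with $t_1=1$, while $c_i>0$ is the capital cost and $p_i>0$ is the production cost. At time $j$, an online algorithm learns request $j$ and the machines with $t_i=j$. It may buy machines with $t_i\le j$, and it then pays the production cost of a machine that it owns. We write $\mathrm{ON}(\sigma)$ for its total cost and $\mathrm{OPT}(\sigma)$ for the offline minimum.

**Definition 2.1:** An algorithm ON is *$\rho$-competitive* on a class of inputs if $\mathbf E[\mathrm{ON}(\sigma)]\le\rho\cdot\mathrm{OPT}(\sigma)$ for every fixed $\sigma$ in the class.

**Definition 2.2:** A *regression* is a sequence of machines along which both arrival time and production cost strictly increase. Let $d(i)$ be the maximum length of a regression ending with $m_i$. The *depth* of $\sigma$ is $\max_i d(i)$.

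This agrees with Section 1. A progressive supplier has at most one machine in any regression, and the machines with a given value of $d(i)$ form a progressive supplier. The value $d(i)$ is known at time $t_i$.

For an integer $\tau\ge t_i$, put
$$B(i,\tau)=c_i+p_i(\tau-t_i+1).$$
This is the cost of buying $m_i$ on arrival and using it through time $\tau$. Let $F(\tau)$ be the optimal cost for the first $\tau$ requests, with $F(0)=0$.

**Lemma 2.3:** $F(\tau)=\min\{F(t_i-1)+B(i,\tau):t_i\le\tau\}$.

*Proof:* Each term is the cost of a feasible solution. Conversely, let $m_i$ have the least production cost among the machines bought by an optimal solution. That solution pays $c_i$, at least $p_i$ for each request from time $t_i$ on, and at least $F(t_i-1)$ before time $t_i$. ∎

Each of our algorithms assigns a number $a_i$ to $m_i$ on arrival. Put $w_i(\tau)=a_i+B(i,\tau)$. For $\tau\ge j$, let $\mathrm{lead}(j,\tau)$ be the smallest index that minimizes $w_i(\tau)$ subject to $t_i\le j$.

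**Lemma 2.4:** *Let $j\le j'$.*

*(a) If $\mathrm{lead}(j',\tau)=i$ and $t_i\le j$, then $\mathrm{lead}(j,\tau)=i$.*

*(b) Let $\tau<\tau'$, $i=\mathrm{lead}(j,\tau)$ and $i'=\mathrm{lead}(j',\tau')$. If $t_{i'}<t_i$, then $d(i')<d(i)$.*

*Proof:* Part (a) follows from the definition. In (b), both machines are available at time $j$, so $w_i(\tau)\le w_{i'}(\tau)$ and $w_{i'}(\tau')\le w_i(\tau')$. The rule for ties makes one of these inequalities strict. Adding them gives $p_{i'}<p_i$. Hence $m_i$ extends every regression ending with $m_{i'}$. ∎

## 3 Competitive Ratio of Deterministic Algorithms

### 3.1 Upper Bound for the Algorithm RENEW

In this subsection $a_i=F(t_i-1)$. The algorithm looks at what the current offline optimum has spent on its last machine, and spends twice that amount to cover as many requests as it can.

**The Online Algorithm RENEW:**

**Input:** a sequence $\sigma$. At each time $j$, do the following.

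**Step 1:** If a machine has been scheduled for time $j$, use it.

**Step 2:** Otherwise call $j$ a *renewal*, and let $\ell(j)=\mathrm{lead}(j,j)$ and $\beta_j=B(\ell(j),j)$. Among the pairs $(i,\tau)$ with $t_i\le j\le\tau$ and $c_i+p_i(\tau-j+1)\le2\beta_j$, choose one with the largest $\tau$. Buy $m_i$ and use it at times $j,\dots,\tau$.

The pair $(\ell(j),j)$ is always admissible in Step 2.

**Theorem 3.1:** *For every $k\ge1$, RENEW is $4k$-competitive on inputs of depth at most $k$.*

*Proof:* The cost is at most $2\sum_j\beta_j$, where $j$ ranges over the renewals. For renewals $j<j'$,
$$t_{\ell(j')}\le j\quad\Longrightarrow\quad\beta_{j'}>2\beta_j.\tag{1}$$
Otherwise $(\ell(j'),j')$ would have been admissible at time $j$, and $j'$ would not be a renewal.

Fix $h\le k$, and let $j_1<j_2<\cdots$ be the renewals with $d(\ell(j))=h$. By Lemma 2.4(b), the times $t_{\ell(j_1)},t_{\ell(j_2)},\dots$ are nondecreasing. We show by induction on $r$ that
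$$\beta_{j_1}+\cdots+\beta_{j_r}\le2F(j_r).\tag{2}$$
Let $t=t_{\ell(j_r)}$, and let $s$ be the least index with $j_s\ge t$. For $s\le v<r$ we have $t_{\ell(j_{v+1})}\le t\le j_v$. So (1) gives $\beta_{j_s}+\cdots+\beta_{j_r}\le2\beta_{j_r}$. If $s>1$, the earlier terms sum to at most $2F(j_{s-1})\le2F(t-1)$ by induction. Since $F(j_r)=F(t-1)+\beta_{j_r}$ by Lemma 2.3, inequality (2) follows.

Summing (2) over the $k$ values of $h$ bounds the cost by $4kF(n)$. ∎

### 3.2 Lower Bound for Deterministic Algorithms

Both of our lower bounds use a simpler game. A *play* is a finite sequence of offers and tests. An *offer* makes available a machine with a positive price and a real quality. A *test* names a quality that some machine offered so far meets or exceeds. At each test the player may buy offered machines, and must then own one of at least the tested quality. The player pays only for purchases.

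Let $\mathrm{opt}(\pi)$ be the offline cost of a play $\pi$. The depth of $\pi$ is the maximum length of a sequence of offers of strictly decreasing quality in which consecutive offers are separated by a test.

**Lemma 3.2:** *Let $\Pi$ be a finite set of plays of depth at most $k$, and let $\gamma,\varepsilon>0$. There are $\gamma$-restricted inputs $\sigma_\pi$, for $\pi\in\Pi$, of depth at most $k$ and with $\mathrm{OPT}(\sigma_\pi)\le\mathrm{opt}(\pi)+\varepsilon$. Moreover, every online algorithm ON yields a player whose cost on each $\pi$ is at most $\mathrm{ON}(\sigma_\pi)$.*

*Proof:* Rename the qualities occurring in $\Pi$ as $1,2,\dots$ in increasing order. Take a small $\delta>0$ and an integer $K\ge2$ such that $\delta K$ exceeds every price. Give a machine of quality $h$ the production cost $\delta K^{-h}$, and replace a test of quality $h$ by $K^h$ requests. An offered machine arrives with the next request, and is dropped if there is none. This does not increase the depth.

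The requests of a test cost at most $\delta$ on a machine that passes it, and at least $\delta K$ on machines that do not. So for small $\delta$ the inputs are $\gamma$-restricted and the bound on OPT holds.

The player simulates ON and copies its purchases. If it still cannot pass a test, it buys a suitable machine. The production cost of ON during that test exceeds this price. ∎

We need the lower bound for online bidding [6] in the following form. Appendix A gives a proof.

**Lemma 3.3:** *For every $\varepsilon\in(0,1)$ there is an $N$ such that every integer sequence $0=b_0<b_1<\cdots<b_m=N$ has an index $r<m$ with $b_1+\cdots+b_{r+1}\ge(4-\varepsilon)(b_r+1)$.*

A *$(k,\rho)$-adversary* is an adaptive strategy with finitely many possible outcomes. Each outcome is a play $\pi$ of depth at most $k$ together with a value $V>0$, such that $\mathrm{opt}(\pi)\le V$ and the player has paid at least $\rho V$. The empty play with $V=1$ is a $(0,0)$-adversary.

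**Lemma 3.4:** *If a $(k-1,\rho)$-adversary exists, then a $(k,\rho+4-2\varepsilon)$-adversary exists for every $\varepsilon\in(0,1)$.*

*Proof:* Take $N$ from Lemma 3.3. Scale the prices and values of the given adversary so that $\rho NV\le\varepsilon$ in every outcome.

First offer $N$ *main* machines, where machine $c$ has price and quality $c$ for $1\le c\le N$. Set $x=0$. In round $r=1,2,\dots$, let $b$ be the best main quality that the player owns at the start of the round, or 0 if there is none.

- If $x<b+1$, run a copy of the given adversary, and add its value to $x$. Its qualities are mapped, preserving order, into the interval $(b+1-\frac1r,\ b+1-\frac1{r+1})$.
- If $x\ge b+1$, test quality $b+1$.

If the player buys a main machine better than $b$ during a copy, finish the copy as though the player bought all its offers. After the round, stop if the total spent on main machines is at least $(4-\varepsilon)(b+1)$, and declare the value $V^*=\min\{x,b+1\}$.

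By Lemma 3.3, no round starts with $b=N$. Each test round increases $b$. Each copy round requires $x<N$ and increases $x$ by at least a fixed positive amount. So there are finitely many outcomes. Also $V^*>0$, because the first round is a copy.

Later copies have higher qualities than earlier ones. A sequence counted by the depth therefore contains at most one main machine, and its other machines lie in a single copy. Hence the depth is at most $k$.

After any round, main machine $b+1$ passes all tests so far. The offline cost is also at most $x$, by induction: a copy adds at most its value, and a test round has $b+1\le x$. Thus $\mathrm{opt}\le V^*$.

In a copy during which the player's best main quality does not increase, only the copy's own machines can pass its tests. The player pays at least $\rho$ times the copy's value for them. There are at most $N$ other copies, so the player spends at least $\rho x-\varepsilon$ on the machines of copies. Its total cost is at least
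$$\rho x-\varepsilon+(4-\varepsilon)(b+1)\ge(\rho+4-2\varepsilon)V^*.\qquad∎$$

**Theorem 3.5:** *For every $k\ge1$ and $\gamma>0$, no deterministic algorithm has a ratio below $4k$ on $\gamma$-restricted inputs of depth at most $k$.*

*Proof:* Lemma 3.4 gives a $(k,4k-2k\varepsilon)$-adversary. Apply Lemma 3.2 to its plays, with an additive error of $\varepsilon$ times its least value. Every deterministic algorithm then has ratio at least $(4k-2k\varepsilon)/(1+\varepsilon)$. Let $\varepsilon\to0$. ∎

## 4 Competitive Ratio of the Randomized Algorithm SEED

The following function governs both the upper and the lower bounds. For $\kappa\ge0$, let
$$M(\kappa)=\max_{0<u\le1}\ u\int_u^1e^{\kappa(v-u)}\,\frac{dv}{v}.$$

**Lemma 4.1:** *The function $M$ is continuous and increasing, $M(0)=1/e$, and $M(\kappa)=(1+o(1))e^{\kappa-1}/\kappa^2$ as $\kappa\to\infty$.*

The proof is in Appendix B.

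A *lease* is a pair $q=(i,\tau)$ with $\tau\ge t_i$. It has *expiry* $\tau_q=\tau$, *price* $B(q)=B(i,\tau)$ and depth $d(q)=d(i)$. To take $q$ at a time $j\in[t_i,\tau]$ means to buy $m_i$ and use it through time $\tau$. This costs at most $B(q)$.

The algorithm keeps a weight $z_q$ for each lease and a *clock* $x$, all initially zero. These quantities do not depend on its random choices. Let $X(\tau)$ be the total weight of the leases with expiry at least $\tau$. Let $x(j)$ be the clock value after request $j$, with $x(0)=0$. In this section $a_i=x(t_i-1)$. The *age* of $m_i$, and of its leases, is $x-a_i$.

Fix parameters $u\in(0,1)$ and $\omega\ge0$. At time $j$, the *candidates* are the leases $(\mathrm{lead}(j,\tau),\tau)$ for $\tau\ge j$. A candidate $q$ is *ripe* if its age is at least $uB(q)$. Only finitely many candidates are ripe.

We select *seeds* from the ripe candidates greedily. Select the one with the latest expiry, and discard every ripe candidate whose age, multiplied by $1+\omega$, is at least the age of the selected one. Repeat until none remains.

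**Lemma 4.2:** *At every moment the following hold.*

*(a) The seeds have distinct depths, and the ages of any two differ by a factor greater than $1+\omega$.*

*(b) For each ripe candidate with expiry $\tau$ and age $\xi$, there is a seed with expiry at least $\tau$, age at most $(1+\omega)\xi$, and price at most $(1+\omega)\xi/u$.*

*Proof:* Along the sequence of seeds, expiries decrease and ages fall by a factor greater than $1+\omega$. Arrival times therefore increase, and so do depths by Lemma 2.4(b). For (b), take the seed at whose selection the candidate was discarded. Its price is at most its age divided by $u$, since it is ripe. ∎

**The Online Algorithm SEED:**

**Input:** a sequence $\sigma$. At each time $j$, do the following.

**Step 1:** While $X(j)<1$, increase $x$ continuously. For each lease $q$ with $\tau_q\ge j$, increase $z_q$ according to $dz_q/dx=\lambda_q/B(q)$.

**Step 2:** If no lease is held that covers time $j$, take a lease $q$ with probability proportional to the increase of $z_q$ in Step 1.

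**Step 3:** Serve the request with the lease held.

The *spending rates* $\lambda_q\ge0$ are given by (3) or (4) below. Only seeds and leases of positive weight have nonzero rates. The seeds change finitely often in any bounded clock interval, so Step 1 solves a piecewise linear differential equation.

**Lemma 4.3:** *SEED is $R$-competitive on any class of inputs for which the following hold.*

*(P1) Whenever the clock runs, $\sum_q\lambda_q\le R$.*

*(P2) Let $\tau\le n$ and $i=\mathrm{lead}(\tau,\tau)$. If the age of $m_i$ reaches $B(i,\tau)$ during times $t_i,\dots,\tau$, then $X(\tau)\ge1$ at that moment.*

*Proof:* Once $X(\tau)\ge1$, the clock stays fixed through time $\tau$. So by (P2) and induction on $\tau$, Step 1 terminates and
$$x(\tau)\le\min\{x(t_i-1)+B(i,\tau):t_i\le\tau\}.$$
Lemma 2.3 and induction give $x(n)\le F(n)$.

We claim that after time $j$ we have $X(j)=1$, and that each lease $q$ with $\tau_q\ge j$ is held with probability $z_q$. By induction, the probability of having no valid lease at the start of time $j$ is the value of $1-X(j)$ at that moment. This equals the total increase of the weights in Step 1. Hence Step 2 takes $q$ with probability exactly the increase of $z_q$, which proves the claim.

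The expected cost is therefore at most $\sum_qB(q)z_q$. By (P1), this is at most $R\,x(n)\le RF(n)$. ∎

**Theorem 4.4:** *For every $\kappa\ge0$, there is a randomized algorithm that is $(\kappa+k/M(\kappa))$-competitive on inputs of depth at most $k$, for all $k$. In particular, the choice $\kappa=0$ is $e$-competitive on inputs of depth one.*

*Proof:* Let $u$ attain the maximum in $M(\kappa)$. Set $\omega=0$ and $s=1/M(\kappa)$, and use the rates
$$\lambda_q=\kappa z_q+s\cdot\mathbf 1[q\text{ is a seed}].\tag{3}$$
By Lemma 4.2(a) there are at most $k$ seeds, so (P1) holds with $R=\kappa+ks$.

For (P2), write $B=B(i,\tau)$ and let $\xi$ be the age of $m_i$. By Lemma 2.4(a), $(i,\tau)$ is a ripe candidate while $uB\le\xi\le B$. Lemma 4.2(b) gives a seed $q$, depending on $\xi$, with $\tau_q\ge\tau$ and $B(q)\le\xi/u$.

The second term of (3) adds weight to $q$ at rate $s/B(q)$. The first term multiplies that weight by $e^{\kappa(B-\xi)/B(q)}$ before the age of $m_i$ reaches $B$. At that moment, with the substitution $v=uB/\xi$,
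$$X(\tau)\ge\int_{uB}^{B}\frac{su}{\xi}\,e^{\kappa u(B-\xi)/\xi}\,d\xi=su\int_u^1e^{\kappa(v-u)}\frac{dv}v=1.\qquad∎$$

For large $k$ we refine the rates in two ways. A seed spends only in proportion to the weight still missing at its expiry. A lease grows faster when there are fewer seeds with later expiry.

**Theorem 4.5:** *For every $\eta>0$ and all sufficiently large $k$, there is a randomized algorithm, depending on $k$, that is $(\ln k+2\ln\ln k+1+\eta)$-competitive on inputs of depth at most $k$.*

*Proof:* Let $R$ be the claimed ratio, and put $u=1/R$, $\omega=1/R^2$ and $k_0=\lceil\sqrt k\rceil$. All $o(1)$ terms refer to $k\to\infty$ and are uniform over inputs. For $1\le h\le k$, let
$$s_h=\ln\frac{k+k_0+1-h}{k+k_0-h},\qquad \kappa_h=R-\sum_{h'<h}s_{h'}=R-\ln\frac{k+k_0}{k+k_0+1-h}.$$
For large $k$, the inequalities $1/(m+1)\le\ln(1+1/m)\le1/m$ give
$$s_h\le\frac1{k_0},\qquad\sum_hs_h\le R,\qquad\frac R3\le\kappa_h\le R,\qquad s_he^{\kappa_h}\ge\frac{e^R}{k+k_0}.$$
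Let $S(q)$ be the sum of $s_{d(q')}$ over the seeds $q'$ with $\tau_{q'}>\tau_q$. Use the rates
$$\lambda_q=(R-S(q))\,z_q+s_{d(q)}\,(1-X(\tau_q))\cdot\mathbf 1[q\text{ is a seed}].\tag{4}$$
They are nonnegative because seeds have distinct depths. At time $j$, the unexpired weight with expiry before $\tau_{q'}$ is $X(j)-X(\tau_{q'})$. Therefore
$$\sum_q\lambda_q=RX(j)+(1-X(j))\sum_{q'\text{ a seed}}s_{d(q')}\le R,$$
which is (P1).

For (P2), again write $B=B(i,\tau)$, and measure the clock by the age of $m_i$. Let $r>0$ be the value of $1-X(\tau)$ at age $2uB$. We show that $X(\tau)$ increases by at least $r$ between ages $2uB$ and $B$.

For each $\xi\in[uB,2uB]$, take the seed $q$ that Lemma 4.2(b) gives for $(i,\tau)$. Put $h=d(q)$ and $b=(1+\omega)\xi/u$, so that $b\ge B(q)$ and $b\ge B$. At age $\xi$, the second term of (4) adds weight to $q$ at rate at least $rs_h/b$. Between ages $\zeta$ and $B$, the first term multiplies the weight of $q$ by
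$$\Gamma(\zeta)=\exp\Big(\int_\zeta^B\frac{R-S(q)}{B(q)}\,d\xi'\Big).$$
For $\xi\le\zeta\le2uB$, we have
$$\Gamma(\zeta)\ge\exp\big(\kappa_h(B-\zeta)/b-o(1)\big),\tag{5}$$
as shown in Appendix C.

For $\zeta=2uB$ we have $(B-\zeta)/b\ge1/3$, so $\Gamma(2uB)\to\infty$. Thus all but an $o(1)$ fraction of the final weight that descends from this addition is created after age $2uB$.

For $\zeta=\xi$, put $v=uB/\xi$. Then $(B-\xi)/b=(v-u)/(1+\omega)\ge v-u-\omega$, and so
$$s_h\Gamma(\xi)\ge s_he^{\kappa_h}\,e^{-R(1-v+u+\omega)-o(1)}\ge(1-o(1))\,\frac{e^{R-1}}k\,e^{-R(1-v)}.$$
This bound does not depend on $h$. Integrating over $\xi$, the increase of $X(\tau)$ after age $2uB$ is at least
$$(1-o(1))\,r\,\frac{e^{R-1}}{k}\,u\int_{1/2}^1e^{-R(1-v)}\frac{dv}v\ \ge\ (1-o(1))\,r\,\frac{e^{R-1}}{kR^2}=(1-o(1))\,re^{\eta}.$$
For large $k$ this is at least $r$. So (P2) holds, and Lemma 4.3 applies. ∎

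## 5 General Lower Bound for Randomized Algorithms

A *$(k,\kappa)$-distribution* is a finitely supported distribution on plays of depth at most $k$ such that $\mathbf E[\mathrm{opt}]\le1$ and every deterministic player pays at least $\kappa$ in expectation. The empty play is a $(0,0)$-distribution.

**Lemma 5.1:** *If a $(k-1,\kappa)$-distribution exists, then a $(k,\kappa')$-distribution exists for every $\kappa'<\kappa+1/M(\kappa)$.*

*Proof:* We construct a random play in which no main machine can save more than its price in expectation.

Fix $\varepsilon>0$. Let $D$ bound the sum of the prices in any play of the given distribution. Take large integers $N>N_0>\kappa$. For integers $N_0\le x\le c\le N$, define
$$H(x,c)=\frac1c\sum_{y=x}^c\frac{(1-\kappa/c)^{x-y}}{y},\qquad G_x(c)=\max_{x\le c'\le c}H(x,c'),$$
and put $G_x(c)=0$ for $c<x$. Then $G_x(x)=1/x^2$, and for $x<c$,
$$H(x+1,c)=\Big(1-\frac\kappa c\Big)\Big(H(x,c)-\frac1{xc}\Big).\tag{6}$$
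If $N_0$ is large enough, independently of $N$, then
$$G_x(N)\le\frac{M(\kappa)+\varepsilon}{x}\le1,\tag{7}$$
as shown in Appendix D.

*The play.* First offer main machines of price and quality $c$, for $N_0\le c\le N$. Maintain a nondecreasing random *level* $L$, and replace any value above $N$ by $\infty$. To *raise $L$ with charge $\alpha$* means to replace it by $\max\{L,\lceil\alpha/U\rceil\}$, where $U$ is a fresh uniform variable on $(0,1)$. For an integer $c$ with $\max\{L,\alpha\}\le c\le N$, this moves $L$ above $c$ with probability $\alpha/c$.

There are rounds $x=N_0,\dots,N$. We ensure that $\Pr[L\le c]=G_x(c)$ for all $c\le N$ at the start of round $x$, and we draw the initial level accordingly. Round $x$ has three steps.

1. If $L=x$, test quality $x$, and then raise $L$ with charge $x$.
2. If $L<\infty$, run an independent copy of the given distribution, and then raise $L$ with charge $\kappa$. The qualities of the copy are mapped, preserving order, into $(L-\frac1x,\ L-\frac1{x+1})$.
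3. If $x<N$, increase $L$, using fresh randomness, so that its distribution function becomes $G_{x+1}$.

To see that step 3 is possible, let $c\ge x$. After step 2,
$$\Pr[L\le c]=\Big(1-\frac\kappa c\Big)\Big(G_x(c)-\frac1{xc}\Big).$$
Both factors are nonnegative and nondecreasing in $c$. By (6), their product is at least $H(x+1,c')$ whenever $x<c'\le c$, and hence at least $G_{x+1}(c)$. The target distribution thus stochastically dominates the current one, and a monotone coupling gives step 3.

The distribution of plays has finite support. As in Lemma 3.4, the depth is at most $k$.

Let $W=\sum_{x=N_0}^N1/x$, and let $T$ be the expected number of copies. By (7), $T\le(M(\kappa)+\varepsilon)W$. Round $x$ has a main test with probability $1/x^2$, so the expected sum of all charges is $W+\kappa T$.

*The offline cost.* Condition on the levels, which are independent of the contents of the copies. If the last main test is in round $x$, buy main machine $x$. It passes every test up to that point, and exactly $x-N_0$ copies precede that point. Solve each later copy separately, at expected cost at most 1. If there is no main test, solve every copy separately. This gives $\mathbf E[\mathrm{opt}]\le N_0+T$.

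*The online cost.* Fix a deterministic player. Call the charge of a copy *covered* if the player owns a main machine $c\ge L$ when the copy starts. Call the charge of every main test covered, since the player owns such a machine after passing it. Assign each covered charge to such a machine $c$.

Each assignment is determined before the corresponding raise. A charge $\alpha$ assigned to $c$ is therefore followed, with conditional probability $\alpha/c$, by $L$ moving above $c$. This move occurs at most once. So the expected sum of the charges assigned to $c$ is at most $c\cdot\Pr[c\text{ is bought}]$. Summing over $c$, the expected covered charges are at most the expected spending on main machines.

Now condition on the past at the start of an uncovered copy. Until the player next buys a main machine, it must pass the tests with the copy's own machines. Imitate it until then, and afterwards buy every offer of the copy. This is a valid player for the given distribution, and it pays at least $\kappa$ in expectation. Its extra cost is at most $D$, and is incurred only when the original player buys a machine of price at least $N_0$ during that copy.

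Adding the covered and uncovered charges gives
$$(1+D/N_0)\,\mathbf E[\text{cost}]\ge W+\kappa T.$$
Finally, when $W\ge\kappa N_0$,
$$\frac{W+\kappa T}{N_0+T}\ge\kappa+\frac{W-\kappa N_0}{N_0+(M(\kappa)+\varepsilon)W}.$$
The right side tends to $\kappa+1/(M(\kappa)+\varepsilon)$ as $N\to\infty$. Choose $\varepsilon$ small, then $N_0$ large, and then $N$ large. Dividing all prices by $N_0+T$ completes the proof. ∎

**Theorem 5.2:** *Let $R_0=0$ and $R_k=R_{k-1}+1/M(R_{k-1})$. For every $k\ge1$ and $\gamma>0$, no randomized algorithm has a ratio below $R_k$ on $\gamma$-restricted inputs of depth at most $k$. Moreover, $R_1=e$ and*
$$R_k\ge\ln k+2\ln\ln k+1-o(1).$$

*Proof:* By Lemma 5.1, the continuity of $M$ and induction, $(k,\kappa)$-distributions exist with $\kappa$ arbitrarily close to $R_k$. Apply Lemma 3.2 to the support of one of them. For every fixed choice of its random bits, an algorithm has expected cost at least $\kappa$, while the expected optimum is at most $1+\varepsilon$. Its ratio is therefore at least $\kappa/(1+\varepsilon)$. Let $\kappa\to R_k$ and $\varepsilon\to0$.

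We have $R_1=1/M(0)=e$. Since $M$ is increasing, $\int_{R_{h-1}}^{R_h}M\ge1$ for each $h$. Hence $R_k\to\infty$, and Lemma 4.1 gives
$$k\le\int_0^{R_k}M(\kappa)\,d\kappa=(1+o(1))\frac{e^{R_k-1}}{R_k^2}.$$
So $R_k\ge\ln k+2\ln R_k+1-o(1)$. In particular $R_k\ge\ln k$ for large $k$, and substituting this gives the claim. ∎

## 6 Concluding Remarks

The order of arrival can replace convexity as the assumption that makes capital investment competitive. Each progressive supplier adds exactly 4 to the optimal deterministic ratio. The optimal randomized ratio starts at $e$ and grows logarithmically with the number of suppliers.

Depth also gives a bound in terms of the price range $C$. Round capital costs up to powers of two, and discard a machine if an earlier one has the same rounded price and a lower production cost. This at most doubles the optimum and leaves depth at most $2+\log_2C$. So when $C$ is known, Theorem 4.5 gives a randomized ratio of $O(\log\log C)$ on all inputs as $C\to\infty$.

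We leave three problems open.

1. Determine the randomized ratio for each fixed $k\ge2$. We have shown only that it lies between $R_k$ and $\min_{\kappa\ge0}(\kappa+k/M(\kappa))$, apart from the asymptotic result.
2. Attain the bound of Theorem 4.5 without knowing $k$.
3. Decide whether the randomized ratio $e$ can be attained on convex inputs of unbounded depth.

## A Proof of Lemma 3.3

Put $S_r=b_1+\cdots+b_r$, and suppose that $S_{r+1}<(4-\varepsilon)(b_r+1)$ for all $r<m$. Let $\alpha=4-\varepsilon/2$. Since $b_r\ge r$, for $8/\varepsilon\le r<m$ we have $S_{r+1}\le\alpha b_r=\alpha(S_r-S_{r-1})$. The ratios $q_r=S_r/S_{r-1}>1$ then satisfy
$$q_{r+1}\le\alpha(1-1/q_r)\le\min\{4,\ \alpha q_r/4\}.$$
Since $\alpha<4$, this bounds $m$ in terms of $\varepsilon$. As $b_{r+1}<4(b_r+1)$, it also bounds $b_m$. Any larger $N$ has the required property.

## B Proof of Lemma 4.1

The expression being maximized is continuous, positive on $(0,1)$, and tends to zero at both ends. So the maximum is attained in $(0,1)$. For $\kappa'>\kappa$ we have $M(\kappa)<M(\kappa')\le e^{\kappa'-\kappa}M(\kappa)$, which gives monotonicity and continuity. Also $M(0)=\max_uu\ln(1/u)=1/e$.

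For $\kappa>1$, taking $u=1/\kappa$ and using $1/v\ge1$ gives $M(\kappa)\ge(e^{\kappa-1}-1)/\kappa^2$.

For the upper bound, split the integral at $\theta=1-\kappa^{-1/2}$. Use $u/v\le1$ below $\theta$ and $1/v\le1/\theta$ above it. Since $ue^{-\kappa u}\le1/(e\kappa)$,
$$M(\kappa)\le e^{\kappa-\sqrt\kappa}+\frac{e^{\kappa-1}}{\theta\kappa^2}=(1+o(1))\frac{e^{\kappa-1}}{\kappa^2}.$$

## C Proof of Equation (5)

Consider a moment at which $m_i$ has age $\xi'\in[\xi,B)$, and consider the seeds counted in $S(q)$.

Those whose machines arrived strictly before the machine of $q$ have depth less than $h$, by Lemma 2.4(b). Their depths are distinct, so they contribute at most $\sum_{h'<h}s_{h'}=R-\kappa_h$.

Let $q'=(i',\tau')$ be any other seed counted in $S(q)$. Its age is at most the current age of $q$, which is at most $\xi'+\omega\xi\le2B$. Since $\tau'>\tau$ and $(i,\tau)$ is a candidate,
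$$x+B(q')\ge w_{i'}(\tau')\ge w_{i'}(\tau)\ge w_i(\tau)=a_i+B.$$
Thus $B(q')\ge B-\xi'$. As $q'$ is ripe, its age is at least $u(B-\xi')$. By Lemma 4.2(a), the number of these other seeds is at most
$$\nu(\xi')=1+\frac{1}{\ln(1+\omega)}\ln\frac{2B}{u(B-\xi')}.$$
Each contributes at most $1/k_0$, and
$$\frac1{k_0}\int_0^B\nu(\xi')\,d\xi'=\frac B{k_0}\Big(1+\frac{1+\ln(2R)}{\ln(1+R^{-2})}\Big)=o(1)\cdot B.$$
Consequently
$$\int_\zeta^B(R-S(q))\,d\xi'\ge\kappa_h(B-\zeta)-o(1)\cdot B.$$
The integrand is nonnegative, $B(q)\le b$ and $B\le b$. Equation (5) follows.

## D Proof of Equation (7)

For $x\le y\le c$, the inequality $(1-\kappa/c)^{-1}\le e^{\kappa/(c-\kappa)}$ gives
$$(1-\kappa/c)^{x-y}\le e^{\kappa^2/(c-\kappa)}\,e^{\kappa(y-x)/c}.$$
In the sum defining $H(x,c)$, separate the term $y=x$, and compare each other term with an integral over $[y-1,y]$. This yields
$$xH(x,c)\le e^{\kappa^2/(c-\kappa)}\Big(\frac1c+e^{\kappa/c}\,\frac xc\int_x^ce^{\kappa(y-x)/c}\frac{dy}y\Big)\le e^{\kappa^2/(N_0-\kappa)}\Big(\frac1{N_0}+e^{\kappa/N_0}M(\kappa)\Big),$$
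where the last step uses the definition of $M$ with $u=x/c$. The right side tends to $M(\kappa)$ as $N_0\to\infty$. Taking $N_0$ large, and at least $M(\kappa)+\varepsilon$, proves (7).
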